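# Tuning the Estimator Before Checking the Model: The Worst-Case Size of Data-Driven Cumulative Chi-Squared Tests for Step-Stress Life Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cumulative chi-squared tests of Martín (2026) check the exponential cumulative exposure model from the failure counts of a simple step-stress test, after a fit by minimum density power divergence. Their asymptotic size is $\alpha$ for every fixed tuning parameter. The size was left open when this parameter is selected by the iterated Warwick–Jones rule and then treated as fixed. We determine its worst case over designs, when the rule starts from a positive pilot and searches among $0$ and $K$ positive values. The supremum of the asymptotic size has exact order $\min(1,K\alpha)$, and its ratio to $\alpha$ is asymptotically between $K$ and $K+1$ as $\alpha\to0$. Thus a rule that never looks at a $p$-value nearly attains the Bonferroni bound. For Martín's grid and pilot, the supremum exceeds $0.12$ at $\alpha=0.05$. For equally spaced tuning values it tends to one as the number of values below the pilot grows. The lower bounds come from extreme designs, each held fixed as the sample size increases. A calibration that includes the selection restores size $\alpha$ whenever the candidate estimators have distinct total asymptotic variances.

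*Keywords:* Bonferroni bound; cumulative exposure model; density power divergence; goodness-of-fit; post-selection inference; tuning parameter.

## 1 Introduction

A step-stress life test is useful only through the model that carries its results to the operating stress, usually the cumulative exposure model (Nelson, 1980). When the devices are inspected at fixed times, this model must be fitted and checked from the failure counts. The minimum density power divergence estimator (Basu et al., 1998) gives a robust fit, with a tuning parameter $\beta$ that the analyst has to choose.

Martín (2026) checks the exponential model with weighted sums of squared cumulative residuals, which include the statistics of Taguchi (1974) and Nair (1986), and proves that a plug-in calibration has asymptotic size $\alpha$ for each fixed $\beta$. That paper also selects $\beta$ from the data, by the criterion of Warwick and Jones (2005) as iterated by Basak, Basu and Jones (2021). Its Remark 2 observes that the selected value stays random in the limit, and leaves the size of the resulting test open. In the one design simulated there, the sizes lie between $0.049$ and $0.057$ at level $0.05$. Since the rule compares estimators that are all consistent, and never consults the test statistic, one might expect the theorem on size to extend to it.

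Existing theory does not decide this. Dæhlen, Hjort and Hobæk Haff (2026) obtain limit distributions for tuned estimators, but their theorems exclude finite tuning sets and flat limiting risks, and both occur here. Selection is known to distort inference (Leeb and Pötscher, 2005), and Guggenberger (2010) showed that a pretest of the type of Hausman (1978) can raise the asymptotic size to one. That distortion comes from sequences of parameters at which the pretested restriction is slightly false. Simultaneous bounds (Scheffé, 1953; Berk et al., 2013) cover every selection rule, but they are designed for rules that search for significance.

We show that the theorem on size does not extend, and that the Bonferroni bound is essentially all that can be guaranteed over designs. With $K$ positive tuning values, the worst-case size has order $\min(1,K\alpha)$ (Theorem 1), and the inflation factor at small levels is between $K$ and $K+1$ (Theorem 2). With the stress times prescribed, the inspection times alone can more than double the level of Martín's test, and they can bring the size close to one for fine tuning grids (Theorem 3). The level can already fail with four inspections for Taguchi's statistic, and with equally spaced inspections for Nair's (Theorem 4). Section 3.5 gives a corrected calibration.

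Throughout, the null model holds exactly, its parameter is fixed, and the design does not depend on the data. The designs in the lower bounds have very many inspections or very small cell probabilities. Our results therefore limit what a general theorem can assert, and do not conflict with the simulations just mentioned.

## 2 Model and estimation

### 2.1 Design and data

We test $n$ devices, raise the stress at time $\tau_1$ and stop at $\tau_2$. A *design* consists of these two times and of inspection times $0=t_0<t_1<\dots<t_L=\tau_2$, where $L\ge3$ and $\tau_1\in\{t_1,\dots,t_{L-1}\}$. The lifetimes are independent with distribution function
$$
F(t)=1-\exp\{-\lambda_1\min(t,\tau_1)-\lambda_2\max(t-\tau_1,0)\}.
$$
The parameter is $\boldsymbol\eta=(\log\lambda_1,\log\lambda_2)^\top$, and its true value is arbitrary but fixed. Put $u_1=\lambda_1\tau_1$ and $u_2=\lambda_2(\tau_2-\tau_1)$.

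The outcome of a device is a point of $(0,\tau_2]\cup\{*\}$, where $*$ denotes survival. We write $\langle f\rangle$ for the expectation of a function of the outcome. The score is
$$
\boldsymbol s(t)=\begin{cases}(1-\lambda_1t,\ 0)^\top,&t\le\tau_1,\\ (-u_1,\ 1-\lambda_2(t-\tau_1))^\top,&\tau_1<t\le\tau_2,\end{cases}\qquad \boldsymbol s(*)=-(u_1,u_2)^\top .
$$
The cells are $C_j=(t_{j-1},t_j]$ for $j\le L$, and $C_{L+1}=\{*\}$. Cell $j$ has probability $\pi_j$, observed proportion $\widehat p_j$ and score $\boldsymbol s_j=\langle\boldsymbol s1_{C_j}\rangle/\pi_j$. We abbreviate $\pi_{L+1}$ to $\pi_*$.

### 2.2 The estimators and the statistics

Fix a grid $0=\beta_0<\beta_1<\dots<\beta_K\le1$. Let $\widehat{\boldsymbol\eta}_0$ be the maximum likelihood estimator. For $k\ge1$, let $\widehat{\boldsymbol\eta}_k$ minimise $\sum_j\{\pi_j^{1+\beta_k}-(1+1/\beta_k)\widehat p_j\pi_j^{\beta_k}\}$. Given a continuous weight $w:(0,1)\to(0,\infty)$, the statistics are
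$$
T_k=n\sum_{j=1}^Lw\big(F_{\widehat{\boldsymbol\eta}_k}(t_j)\big)\big\{\widehat p_1+\dots+\widehat p_j-F_{\widehat{\boldsymbol\eta}_k}(t_j)\big\}^2 .
$$
Taguchi's statistic has $w(F)=1/\{F(1-F)\}$ and Nair's has $w=1$.

To describe their limits, let $\mathbb Y$ be the centred Gaussian process with $\operatorname{cov}\{\mathbb Y(f),\mathbb Y(g)\}=\langle fg\rangle-\langle f\rangle\langle g\rangle$, and let $Y_j=\mathbb Y(1_{C_j})$. Define $\boldsymbol E_k$ by
$$
\sum_{j=1}^{L+1}\pi_j^{\beta_k}\boldsymbol s_j\big(Y_j-\pi_j\boldsymbol s_j^\top\boldsymbol E_k\big)=\boldsymbol 0. \tag{1}
$$
With $\dot{\boldsymbol F}(t)=\langle\boldsymbol s1_{(0,t]}\rangle$, put
$$
v_k=\operatorname E\|\boldsymbol E_k\|^2,\qquad r_k(t)=\mathbb Y(1_{(0,t]})-\dot{\boldsymbol F}(t)^\top\boldsymbol E_k,\qquad Q_k=\sum_{j=1}^Lw(F(t_j))\,r_k(t_j)^2 .
$$

We use three facts from Martín (2026, Proposition 2, Theorem 1, Corollary 1 and their proofs).

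1. Each $\widehat{\boldsymbol\eta}_k$ exists and is unique with probability tending to one.
2. Up to $o_P(1)$, $\sqrt n(\widehat{\boldsymbol\eta}_k-\boldsymbol\eta)$ and $T_k$ equal $\boldsymbol E_k$ and $Q_k$ with $Y_j$ replaced by $\sqrt n(\widehat p_j-\pi_j)$.
3. $Q_k$ is a weighted sum of $L-2$ independent $\chi_1^2$ variables, with positive weights that are continuous in $\boldsymbol\eta$.

Let $U_k$ be the upper-tail $p$-value of $Q_k$ under its own law. The plug-in $p$-value $\widehat U_k$ refers $T_k$ to this law computed at $\widehat{\boldsymbol\eta}_k$. Similarly, $\widehat v_k$ is $v_k$ computed at $\widehat{\boldsymbol\eta}_k$.

### 2.3 The data-driven test

An *array* is a list $(x_k,v_k,U_k)_{0\le k\le K}$ with $x_k\in\mathbb R^2$ and real $v_k,U_k$. Scalar $x_k$ are regarded as points on a line. The cost of $j$ seen from $k$ is
$$
M(j\mid k)=\|x_j-x_k\|^2+v_j .
$$
The rule starts at a pilot index $\kappa\in\{1,\dots,K\}$. At index $k$ it stops if $k$ minimises $M(\cdot\mid k)$, and otherwise it moves to the smallest minimiser. Every move lowers $v$, so the rule ends at some index $\widehat k$.

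For the array $(\sqrt n(\widehat{\boldsymbol\eta}_k-\boldsymbol\eta),\widehat v_k,\widehat U_k)_k$, the cost is $n$ times the Warwick–Jones estimate of the mean squared error. The *data-driven test* rejects when $\widehat U_{\widehat k}<\alpha$. The rule of Martín (2026) has $\beta_k=k/10$, $K=10$ and $\kappa=5$.

By the size of a design we mean $\liminf_n\Pr(\widehat U_{\widehat k}<\alpha)$; our upper bounds also hold for the upper limit. Let $S(\alpha)$ be the supremum of the size over all designs, and $S_\tau(\alpha)$ the supremum over those with prescribed $\tau_1,\tau_2$. We write $z=\Phi^{-1}(1-\alpha/2)$. Unless defined otherwise, $Z,Z_0,Z_1,\dots$ are independent standard normal variables.

## 3 The size of the data-driven test

### 3.1 The joint limit and upper bounds

**Lemma 1.** *(i) For every design, the array of the data converges in distribution to the limit array $(\boldsymbol E_k,v_k,U_k)_k$.*

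*(ii) If a random array has jointly centred Gaussian $x_k$ and distinct constants $v_k$, then almost surely $\widehat k$ is constant in a neighbourhood of the array.*

**Proposition 1.** *For every design and every $w$,*
$$
\limsup_{n\to\infty}\Pr(\widehat U_{\widehat k}<\alpha)\le\min\big\{1-(1-\alpha)^{K+1},\ \Pr(\chi^2_{L-2}>z^2)\big\}.
$$
*If $L=3$, the rejection probability tends to $\alpha$.*

These bounds follow from standard simultaneous arguments, and they would hold even if $\widehat k$ minimised the $p$-value. All proofs are collected in the Appendix.

### 3.2 The worst case over designs

**Theorem 1.** *For every weight $w$, every grid, every pilot $\kappa\ge1$ and every $\alpha\in(0,1)$,*
$$
0.07\,\min\{1,(K+1)\alpha\}\le S(\alpha)\le\min\{1,(K+1)\alpha\}.
$$

**Theorem 2.** *For every weight $w$, every grid and every pilot $\kappa\ge1$,*
$$
K\le\liminf_{\alpha\to0}\frac{S(\alpha)}{\alpha}\le\limsup_{\alpha\to0}\frac{S(\alpha)}{\alpha}\le K+1 .
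$$

For Martín's rule, the worst-case inflation at small levels is therefore between $10$ and $11$. The designs that approach it depend on $\alpha$.

*Remark 1.* Running the test at nominal level $\alpha/(K+1)$ gives size at most $\alpha$ in every design. By Theorems 1 and 2, any nominal level with this property is at most $\{1+o(1)\}\alpha/K$ as $\alpha\to0$. In the proof of Theorem 2 the rule reaches its final index in one step, so that theorem also holds for the non-iterated rule of Warwick and Jones (2005).

### 3.3 Prescribed stress times

**Theorem 3.** *Let $w$ and $0<\tau_1<\tau_2$ be arbitrary.*

*(i) If $z\ge1$, then for every grid, with $\varphi=\Phi(1)$,*
$$
S_\tau(\alpha)\ge\alpha\Big\{1+(2\varphi-1)\Big(\varphi^{\kappa-1}+\frac12\sum_{i=0}^{\kappa-2}\varphi^i\Big)\Big\}.
$$

*(ii) If $\beta_k=k/K$, then for every $\alpha\in(0,1)$, $S_\tau(\alpha)\to1$ as $\kappa\to\infty$, uniformly in $K\ge\kappa$.*

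The condition $z\ge1$ holds for $\alpha\le0.317$. For $\kappa=5$ the factor in braces exceeds $2.415$.

### 3.4 Simple designs

**Theorem 4.** *Let $z\ge1$, and let the grid and the pilot $\kappa\ge1$ be arbitrary.*

*(i) For Taguchi's statistic and each $L\ge4$, the supremum of the size over designs with $L$ inspections is at least*
$$
\alpha+\Pr\big(Z_1^2<1,\ Z_1^2+\dots+Z_{L-2}^2>\chi^2_{L-2,1-\alpha}\big)>\alpha,
$$
*where $\chi^2_{L-2,1-\alpha}$ is the $1-\alpha$ quantile of $\chi^2_{L-2}$.*

*(ii) For Nair's statistic, the supremum of the size over designs with equally spaced inspections is at least $2\Phi(1)\alpha$.*

By Proposition 1, four is the smallest number of inspections at which the level can fail. Table 1 collects the numerical bounds.

**Table 1.** Bounds on the supremum of the asymptotic size for $K=10$, $\kappa=5$ and $\alpha=0.05$.

| Designs | Statistic | Lower bound | Upper bound |
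|---|---|---|---|
| Three inspections | any $w$ | 0.050 | 0.050 |
| Four inspections | Taguchi | 0.059 | 0.147 |
| Equally spaced inspections | Nair | 0.084 | 0.432 |
| Prescribed $\tau_1,\tau_2$ | any $w$ | 0.120 | 0.432 |

### 3.5 Calibration

A correction that depends on the design can avoid the Bonferroni factor. Let $G_{\boldsymbol\eta}$ be the distribution function of $U_{\widehat k}$ in the limit array. It can be simulated by drawing the $Y_j$, solving the linear equations (1) and running the rule. The following is an instance of prepivoting (Beran, 1988).

**Proposition 2.** *Suppose that $v_0,\dots,v_K$ are distinct at the true parameter. Then the rejection probability of the data-driven test tends to $G_{\boldsymbol\eta}(\alpha)$. With $\widetilde{\boldsymbol\eta}=\widehat{\boldsymbol\eta}_{\widehat k}$, the test that rejects when $G_{\widetilde{\boldsymbol\eta}}(\widehat U_{\widehat k})<\alpha$ has rejection probability tending to $\alpha$.*

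## 4 Where the inflation comes from

The lower bounds are obtained by passing to limits of designs. Fix a class of designs. Consider the smallest set of laws that contains the laws of their limit arrays and is closed under weak limits and under the transformations
$$
x_k\mapsto c\,\boldsymbol Ox_k+\boldsymbol\xi,\qquad v_k\mapsto c^2v_k+c'.
$$
Here $c>0$, $c'$, the orthogonal matrix $\boldsymbol O$ and the random vector $\boldsymbol\xi$ are common to all $k$. A random array whose law is in this set is *attainable* in the class. Let $\mathcal O$ be the interior of the set of arrays with $U_{\widehat k}<\alpha$.

**Lemma 2.** *For an attainable array, $\Pr(\mathcal O)$ is at most the supremum of the size over the class. Under the conditions of Lemma 1(ii), $\Pr(\mathcal O)=\Pr(U_{\widehat k}<\alpha)$.*

Two features of the procedure make many arrays attainable. The first is that the statistic has one term per inspection, however close the inspections are. For a centred normal variable $R$ of positive variance, write $\operatorname{pv}(R)=2\{1-\Phi(|R|/\operatorname{sd}R)\}$.

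**Lemma 3.** *Let $t_j$ be an inspection time of a design, and suppose that every $r_k(t_j)$ has positive variance. Then $(\boldsymbol E_k,v_k,\operatorname{pv}(r_k(t_j)))_k$ is attainable with the same $\tau_1,\tau_2$.*

The second is that the weights $\pi_j^{\beta_k}$ in (1) are controlled by the spacing of the inspections. Write $\boldsymbol s=a\,(1,0)^\top+b\,\boldsymbol s(*)$, so that $a(*)=0$, $b(*)=1$ and
$$
\begin{aligned}
&a(t)=1-\lambda_1t, &&b(t)=0, &&t\le\tau_1,\\
&a(t)=u_1\{b(t)-1\}, &&b(t)=\{\lambda_2(t-\tau_1)-1\}/u_2, &&\tau_1<t\le\tau_2 .
\end{aligned}
$$
Put $y=Y_{L+1}/\pi_*$.

**Lemma 4.** *Fix $\tau_1,\tau_2$ and consider designs indexed by $N$ whose mesh tends to zero. Suppose that the step function equal to $N\pi_j$ on $C_j$, $j\le L$, converges uniformly to a bounded function $p\ge0$ that is positive on some interval. For $k\ge1$ put $g_k=p^{\beta_k}$, $g_k(*)=0$ and*
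$$
e_k=\frac{\mathbb Y(g_ka)-\langle g_kab\rangle y}{\langle g_ka^2\rangle},\qquad R_k=\mathbb Y(g_kb)-\langle g_kab\rangle e_k-\langle g_kb^2\rangle y. \tag{2}
$$
*Then, in mean square, $\boldsymbol E_0\to\langle\boldsymbol s\boldsymbol s^\top\rangle^{-1}\mathbb Y(\boldsymbol s)$ and, for $k\ge1$,*
$$
\boldsymbol E_k\to\big(e_k,\,-(y+u_1e_k)/u_2\big)^\top,\qquad (N\pi_*)^{\beta_k}r_k(\tau_2)\to R_k .
$$
*Every nonzero left-continuous step function $p\ge0$ arises from such a sequence of designs.*

The idea behind the proofs is as follows. When an estimator is very inefficient, its error dominates the cumulative residuals. The same error keeps it far from the other estimators, so the rule stays at that index when the statistic is large. In the other samples the rule moves on, and the test has a further chance to reject. This gives Theorems 3 and 4.

Theorems 1 and 2 use one more device. A few cells near the time $1/\lambda_1$, where the score vanishes, change the variance terms $v_k$ much more than they change the squared distances $\|x_j-x_k\|^2$. They let us set the thresholds at which the rule stops, and so align stopping with rejection.

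## 5 Conclusions

The guarantee of size $\alpha$ for cumulative chi-squared tests does not survive selection of the tuning parameter by the iterated Warwick–Jones rule. Over all designs, the rule is as harmful as choosing the smallest $p$-value, up to an absolute constant, and up to the factor $(K+1)/K$ at small levels. A valid test is obtained by the Bonferroni correction or, for distinct variances, by the calibration of Proposition 2.

We have not determined the exact worst case for Martín's rule at level $0.05$, which lies between $0.120$ and $0.432$. Our results also do not quantify the distortion in finite samples, and they do not cover Pearson's statistic.

## References

Basak, S., Basu, A. and Jones, M. C. (2021). On the 'optimal' density power divergence tuning parameter. *Journal of Applied Statistics*, 48, 536–556.

Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, 85, 549–559.

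Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. *Journal of the American Statistical Association*, 83, 687–697.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *The Annals of Statistics*, 41, 802–837.

Dæhlen, I., Hjort, N. L. and Hobæk Haff, I. (2026). The asymptotic effect of tuning parameters. arXiv:2603.27679.

Guggenberger, P. (2010). The impact of a Hausman pretest on the asymptotic size of a hypothesis test. *Econometric Theory*, 26, 369–382.

Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica*, 46, 1251–1271.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory*, 21, 21–59.

Martín, N. (2026). Checking the cumulative exposure model: cumulative chi-squared goodness-of-fit tests for interval-monitored step-stress life tests. arXiv:2611.29374.

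Nair, V. N. (1986). Testing in industrial experiments with ordered categorical data. *Technometrics*, 28, 283–291.

Nelson, W. (1980). Accelerated life testing: step-stress models and data analyses. *IEEE Transactions on Reliability*, R-29, 103–108.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48, 139–145.

Scheffé, H. (1953). A method for judging all contrasts in the analysis of variance. *Biometrika*, 40, 87–104.

Taguchi, G. (1974). A new statistical analysis for clinical data, the accumulating analysis, in contrast with the chi-square test. *Saishin Igaku*, 29, 806–813.

Warwick, J. and Jones, M. C. (2005). Choosing a robustness tuning parameter. *Journal of Statistical Computation and Simulation*, 75, 581–588.

## Appendix: proofs

If statistics converge in distribution to limits with continuous laws, their distribution functions converge uniformly, so their $p$-values converge jointly with them. We use this without further mention. Also, $\operatorname{cov}(Y_j,\sum_i\boldsymbol s_iY_i)=\pi_j\boldsymbol s_j$. By (1), the covariance matrix of $\boldsymbol E_k$ with $\sum_i\boldsymbol s_iY_i$ is therefore the identity, and hence
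$$
\operatorname{cov}\{r_k(t_j),\boldsymbol E_0\}=\boldsymbol 0\quad\text{for all }j,k. \tag{A.1}
$$

*Proof of Lemma 1.* Part (i) follows from the multinomial central limit theorem and the three facts of Section 2.2. For (ii), let $i\ne j$. The difference $M(i\mid k)-M(j\mid k)$ is a polynomial in a standard normal vector with constant term $v_i-v_j\neq0$, so it is almost surely nonzero. All comparisons made by the rule are then strict, and they persist in a neighbourhood. $\square$

*Proof of Proposition 1.* By Lemma 1, the upper limit is at most $\Pr(\min_kU_k<\alpha)$. Let $q_k$ be the $1-\alpha$ quantile of $Q_k$. The sets $\{Q_k\le q_k\}$ are closed, convex and symmetric in $(Y_j)_j$. The Gaussian correlation inequality (Royen, 2014) states that $\Pr(A\cap B)\ge\Pr(A)\Pr(B)$ for such sets under any centred Gaussian law. This gives the first bound.

Adding a vector $(\pi_j\boldsymbol s_j^\top\boldsymbol h)_j$ to $(Y_j)_j$ does not change $Q_k$. Hence all the $Q_k$ are nonnegative quadratic forms in the maximum likelihood residuals, and so in one standard normal vector $\boldsymbol\xi$ of dimension $L-2$. If $\ell_k$ is the largest eigenvalue of the $k$th form, then $Q_k\le\ell_k\|\boldsymbol\xi\|^2$ and $q_k\ge\ell_kz^2$. This gives the second bound. For $L=3$ all the $U_k$ coincide. $\square$

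*Proof of Proposition 2.* By Lemma 1, $\widehat U_{\widehat k}$ converges in distribution to $U_{\widehat k}$. This variable has no atoms, because no $U_k$ has any, and the first claim follows. The law of the limit array is continuous in the parameter. By Lemma 1(ii), $G_{\boldsymbol\eta'}\to G_{\boldsymbol\eta}$ weakly, and hence uniformly, as $\boldsymbol\eta'\to\boldsymbol\eta$. Since $\widetilde{\boldsymbol\eta}$ is consistent, $G_{\widetilde{\boldsymbol\eta}}(\widehat U_{\widehat k})$ converges in distribution to the uniform variable $G_{\boldsymbol\eta}(U_{\widehat k})$. $\square$

*Proof of Lemma 2.* Since $\mathcal O$ is open, the portmanteau theorem gives the inequality for limit arrays and shows that it passes to weak limits. The transformations preserve $\mathcal O$. The last claim follows from Lemma 1(ii). $\square$

*Proof of Lemma 3.* Add $J$ inspections in $(t_j-\delta,t_j)$ and let $\delta\to0$. The new small cells have bounded scores and vanishing probabilities, so the solutions of (1) tend in mean square to the original $\boldsymbol E_k$. The new statistics tend to $Q_k+Jw(F(t_j))r_k(t_j)^2$. Divide by $J$ and let $J\to\infty$. $\square$

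*Proof of Lemma 4.* The cell averages $a^N,b^N$ of $a,b$ converge uniformly to $a,b$. This proves the claim for $k=0$.

For $k\ge1$, let $g^N$ equal $(N\pi_j)^{\beta_k}$ on $C_j$, $j\le L$, and $0$ at $*$. Then $g^N\to g_k$ uniformly. Let $e$ be the first coordinate of $\boldsymbol E_k$ and $e'=\boldsymbol s(*)^\top\boldsymbol E_k$. In the basis $(1,0)^\top,\boldsymbol s(*)$, equation (1) reads
$$
\begin{aligned}
\mathbb Y(g^Na^N)-\langle g^N(a^N)^2\rangle e-\langle g^Na^Nb^N\rangle e'&=0,\\
\mathbb Y(g^Nb^N)-\langle g^Na^Nb^N\rangle e-\langle g^N(b^N)^2\rangle e'&=(N\pi_*)^{\beta_k}\pi_*(e'-y).
\end{aligned}
$$
Divide the second equation by $(N\pi_*)^{\beta_k}$, which tends to infinity. The system then converges to a nonsingular system with solution $e=e_k$, $e'=y$. Since $r_k(\tau_2)=\pi_*(e'-y)$, the undivided equation gives the limit $R_k$.

To realise a step function, split its pieces at $\tau_1$. Divide a piece $I$ into $\lceil N\langle1_I\rangle/p\rceil$ equiprobable cells if $p>0$ there, and into $N^2$ equiprobable cells otherwise. $\square$

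In the proofs of Theorems 1–3, $\boldsymbol E_k$, $v_k$ and $r_k$ refer to the limits in Lemma 4. Applying Lemma 3 before letting $N\to\infty$, we may take $U_k=\operatorname{pv}(r_k(\tau_1))$ for all $k$. Alternatively, we may take $U_0=\operatorname{pv}(r_0(\tau_2))$ and $U_k=\operatorname{pv}(R_k)$ for $k\ge1$. Both choices require positive variances. For $k=0$ this is automatic: $\dot{\boldsymbol F}(\tau_i)\ne\boldsymbol 0$, and a nonzero linear combination of the coordinates of $\boldsymbol s$ is nonconstant on one of the two stress periods, whereas $1_{(0,\tau_i]}$ is constant on each.

*The construction for Theorems 1 and 2.* Choose $\tau_1,\tau_2$ so that $u_1=u_2=2$. Let $I_0=(0,t^\circ]$ with $t^\circ\le1/(2\lambda_1)$, and put
$$
A=\langle a^21_{I_0}\rangle,\qquad B=\langle a1_{I_0}\rangle/A>0,\qquad \bar e=\mathbb Y(a1_{I_0})/A .
$$
Let $\bar{\boldsymbol E}=(\bar e,-\bar e-y/2)^\top$ and $\bar v=\operatorname E\|\bar{\boldsymbol E}\|^2$. Note that $\operatorname{cov}(\bar e,y)=-B$. Define the functions
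$$
h_1=1-Ba+b\operatorname{var}y,\qquad h_2=B+\tfrac14+a\operatorname{cov}(\bar e,\bar e+y/4)+b\operatorname{cov}(y,\bar e+y/4).
$$

A *probe* is a triple $(\mu_i,p_i,\vartheta_i)$ with $\mu_i,p_i>0$ and $\vartheta_i\in(t^\circ,\tau_2)\setminus\{\tau_1\}$. Write $a_i=a(\vartheta_i)$ and $b_i=b(\vartheta_i)$. Given finitely many probes and a small $\varepsilon>0$, take disjoint intervals $I_i$ of probability $\varepsilon\mu_i$ within $O(\varepsilon)$ of $\vartheta_i$. Apply Lemma 4 with $p=1_{I_0}+\sum_ip_i1_{I_i}$, and put, for $k\ge1$,
$$
X_k=A(e_k-\bar e)/\sqrt\varepsilon,\qquad W_k=R_k/\sqrt\varepsilon,\qquad\omega_k=A^2(v_k-\bar v)/(2\varepsilon).
$$
Since $\boldsymbol E_j-\boldsymbol E_k=(e_j-e_k)(1,-1)^\top$,
$$
M(j\mid k)=\bar v+2\varepsilon A^{-2}\{(X_j-X_k)^2+\omega_j\},\qquad j,k\ge1. \tag{A.2}
$$

**Lemma 5.** *For fixed probes and $j,k\ge1$, as $\varepsilon\to0$,*
$$
\operatorname{cov}(X_j,X_k)=\sum_i\mu_ia_i^2p_i^{\beta_j+\beta_k}+O(\varepsilon).
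$$
*The same formula holds for $\operatorname{cov}(X_j,W_k)$ and $\operatorname{cov}(W_j,W_k)$, with $a_i^2$ replaced by $a_ib_i$ and $b_i^2$ respectively. Moreover,*
$$
\begin{aligned}
\operatorname{cov}(W_k,y)&=-\sqrt\varepsilon\Big\{\sum_i\mu_ib_ih_1(\vartheta_i)p_i^{\beta_k}+O(\varepsilon)\Big\},\\
\omega_k&=\operatorname{var}X_k-2A\sum_i\mu_ia_ih_2(\vartheta_i)p_i^{\beta_k}+O(\varepsilon),
\end{aligned}
$$
*and $(X_k,W_k)_k$ is asymptotically independent of $(\bar{\boldsymbol E},\boldsymbol E_0)$.*

*Given any targets $\omega_1^*,\dots,\omega_K^*$, one can add probes with $b_i=0$ that bring the limits of the $\omega_k$ arbitrarily close to the targets, while changing the limits of $\operatorname{cov}(X_j,X_k)$ arbitrarily little.*

*Proof.* For $f\in\{a,b\}$ let
$$
\xi_i(f)=\mathbb Y(f1_{I_i})-\langle fa1_{I_i}\rangle\bar e-\langle fb1_{I_i}\rangle y .
$$
Since $b=0$ on $I_0$, (2) gives
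$$
\langle g_ka^2\rangle(e_k-\bar e)=\sum_ip_i^{\beta_k}\xi_i(a),\qquad R_k=\sum_ip_i^{\beta_k}\xi_i(b)-\langle g_kab\rangle(e_k-\bar e).
$$
Here $\langle g_ka^2\rangle=A+O(\varepsilon)$ and $\langle g_kab\rangle=O(\varepsilon)$. The covariances of $\mathbb Y(f1_{I_i})$ with $y$ and $\bar e$ are $-\langle f1_{I_i}\rangle$ and $-B\langle f1_{I_i}\rangle$. Thus, for $f,f'\in\{a,b\}$ and with errors $O(\varepsilon^2)$,
$$
\begin{aligned}
\operatorname{cov}\{\xi_i(f),\xi_l(f')\}&=\varepsilon\mu_i(ff')(\vartheta_i)1_{\{i=l\}},\\
\operatorname{cov}\{\xi_i(f),y\}&=-\varepsilon\mu_i(fh_1)(\vartheta_i),\\
\operatorname{cov}\{\xi_i(f),\bar e+y/4\}&=-\varepsilon\mu_i(fh_2)(\vartheta_i).
\end{aligned}
$$
This proves the covariance formulae. The formula for $\omega_k$ follows because $\|\boldsymbol E_k\|^2=2(e_k+y/4)^2+y^2/8$. The vectors $\bar{\boldsymbol E}$ and $\boldsymbol E_0$ are values of $\mathbb Y$ at fixed bounded functions, so their covariances with $X_k$ and $W_k$ are $O(\sqrt\varepsilon)$.

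Finally, write the required change in the limit of $\omega_k$ as $\sum_{i=1}^K\theta_i2^{i\beta_k}$. This is possible by Vandermonde's determinant. For each $\theta_i\ne0$, add a probe with $p_i=2^i$ near $1/\lambda_1$, where $a=b=0$ and $h_2=B+1/4>0$. Take $|a_i|=\varrho$, and choose the sign of $a_i$ and the value of $\mu_i$ so that $-2A\mu_ia_ih_2(\vartheta_i)=\theta_i$. Then $b_i=0$ and $\mu_ia_i^2=O(\varrho)$, and $\varrho$ may be arbitrarily small. $\square$

When some $b_i\neq0$, the $W_k$ have positive limiting variances, and we take $U_k=\operatorname{pv}(W_k)$ for $k\ge1$.

For the next lemma, put $\gamma_1=0$, $\gamma_i=\gamma_{i-1}+\beta_{i-1}+\beta_i$ and $\Lambda(x)=\max_{1\le i\le K}(ix-\gamma_i)$. The function $\Lambda$ is convex, with slopes in $[1,K]$ and kinks at $\beta_{i-1}+\beta_i$, $2\le i\le K$. At $x=2\beta_k$ the maximum is attained only by $i=k$.

**Lemma 6.** *For $1\le k\le K$, let $x_k$ be a positive deterministic multiple of $\sum_{i=1}^K\rho^{i\beta_k-\gamma_i/2}Z_i$, with standard deviation $\sigma_k$, and let $v_k=h^2\sigma_k^2$ for a fixed $h>0$. Suppose that, as $\rho\to\infty$, each ratio $\sigma_j/\sigma_k$ with $j\ne k$ tends to $0$ or $\infty$. In the first case call $j$ lower than $k$. Then $x_k/\sigma_k\to Z_k$, and almost surely, for large $\rho$, the rule on $\{1,\dots,K\}$ behaves as follows.*

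*(a) If $|Z_\kappa|>h$, it stops at $\kappa$.*

*(b) Otherwise, if some $j$ lower than $\kappa$ has $\operatorname{sign}(Z_\kappa)Z_j>h$, it stops at the highest such $j$.*

*If an index $0$ with $x_0=v_0=0$ is added, (a) and (b) still hold, and in the remaining case the rule stops at $0$.*

*Proof.* The term $i=k$ dominates $x_k$, which gives the convergence. From $k$, a higher index is never chosen, because its $v$ is larger. For a lower $j$,
$$
M(j\mid k)=x_k^2-2\sigma_k\sigma_j\{Z_kZ_j+o(1)\},
$$
whereas $M(k\mid k)=h^2\sigma_k^2$ and $M(0\mid k)=x_k^2$. So the rule stops at $k$ if $|Z_k|>h$. If $|Z_k|<h$, it moves to the highest lower $j$ with $Z_jZ_k>0$. If there is no such $j$ and $0$ is available, it moves to $0$. $\square$

*Proof of Theorem 1.* The upper bound follows from Proposition 1.

Place $K$ probes at one point of $(\tau_1,\tau_2)$ at which $b\ne0$; note that $a\le-1$ there. Take $\mu_ia_i^2=\rho^{-\gamma_i}$, and either $p_i=\rho^i$ for all $i$ or $p_i=\rho^{i-K-1}$ for all $i$. Let $x_k=\sum_i\rho^{-\gamma_i/2}p_i^{\beta_k}Z_i$ and $\sigma_k^2=\operatorname{var}x_k$. Add probes for the targets $\omega_k^*=z^2\sigma_k^2$. Let $\varepsilon\to0$, and then let the approximation error in Lemma 5 tend to zero. The array $(X_k,\omega_k,U_k)_{k\ge1}$ converges in distribution to
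$$
\big(x_k,\ z^2\sigma_k^2,\ \operatorname{pv}(x_k)\big)_{k\ge1}. \tag{A.3}
$$

For each $k\ge1$, $M(0\mid k)-M(k\mid k)$ tends to $D=\|\bar{\boldsymbol E}-\boldsymbol E_0\|^2+v_0-\bar v$, which is independent of (A.3) in the limit. When these differences are positive, the rule never moves to $0$ and is governed by (A.2). Let $\mathcal O'$ be the analogue of $\mathcal O$ for the indices $1,\dots,K$. Lemma 2 and the portmanteau theorem give
$$
S(\alpha)\ge\Pr(D>0)\,\Pr\{\text{(A.3)}\in\mathcal O'\}.
$$

Now let $\rho\to\infty$. For the two choices of $p_i$, $\sigma_k^2$ has order $\rho^{\Lambda(2\beta_k)}$ and $\rho^{\Lambda(2\beta_k)-2(K+1)\beta_k}$ respectively. The first exponent increases strictly with $k$ and the second decreases strictly. For one of the choices, therefore, the number of indices lower than $\kappa$ is $m\ge(K-1)/2$. In cases (a) and (b) of Lemma 6 with $h=z$, the selected test rejects. These cases have total probability
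$$
1-(1-\alpha)(1-\alpha/2)^m\ge1-e^{-(K+3)\alpha/4}\ge(1-e^{-1/4})\min\{1,(K+1)\alpha\}.
$$

Finally let $t^\circ\to0$. Then $\operatorname{var}\bar e=1/A-B^2\to\infty$, while $y$ and $\boldsymbol E_0$ do not change. Hence $\Pr(D>0)\to\Pr(|Z|>1)$. The result follows because $\Pr(|Z|>1)(1-e^{-1/4})>0.07$. $\square$

*Proof of Theorem 2.* The upper bound follows from Proposition 1. For the lower bound we arrange that, for each $k\ge1$, the rule almost always selects $k$ when $U_k<\alpha$. Fix $t^\circ=1/(2\lambda_1)$.

We first prescribe the covariances. On the finite set $\mathcal X=\{\beta_j+\beta_k:0\le j\le K,\ 1\le k\le K\}$, call $x$ and $x'$ equivalent if $x-2\beta_\kappa=2^r(x'-2\beta_\kappa)$ for some integer $r$. Let $H:\mathcal X\to\mathbb R\setminus\{0\}$ be constant on each class, with different values on different classes. By Vandermonde's determinant, $H(x)=\sum_{i=1}^{|\mathcal X|}\theta_i2^{ix}$ for suitable $\theta_i$.

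For each $\theta_i\ne0$, place a probe with $p_i=2^i$ near $\tau_1+1/\lambda_2$. At that point $b$ changes sign, $a=-2$ and $h_1=1+2B$. Choose the side of the point and $\mu_i$ so that $\mu_ia_ib_i=\theta_i$. As the probes approach the point,
$$
\sum_i\mu_ib_ih_1(\vartheta_i)p_i^{\beta_k}\to-\tfrac12(1+2B)H(\beta_k)\ne0 .
$$
Fix them close enough for these $K$ sums to be nonzero. By Lemma 5, there are constants $c_k\ne0$ such that
$$
\operatorname{cov}(X_j,W_k)=H(\beta_j+\beta_k)+O(\varepsilon),\qquad\operatorname{cov}(y,W_k)=\sqrt\varepsilon\{c_k+O(\varepsilon)\}. \tag{A.4}
$$

Next we order the indices. With $d_k=\beta_k-\beta_\kappa$, let
$$
\mathcal N_k=\{j\ge1:H(\beta_j+\beta_k)=H(\beta_\kappa+\beta_k)\}=\{j\ge1:d_j=(2^r-1)d_k\text{ for some integer }r\}.
$$
This set contains $\kappa$ and $k$, and $\mathcal N_\kappa=\{\kappa\}$. Draw an arrow from $k$ to each $j\in\mathcal N_k\setminus\{k\}$. A directed cycle would avoid $\kappa$, and would give a product of factors $2^r-1$, with $r\notin\{0,1\}$, equal to $1$. If some $r$ is negative, such a product is an odd integer divided by a positive power of $2$. Otherwise it is at least $3$. So there is no cycle, and there are integers $n_k$ with $n_k<n_j$ along every arrow.

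Let $\Delta$ be large, and add probes for the targets $\omega_k^*=\Delta n_k$. They have $b_i=0$, so (A.4) still holds. By Lemma 5 they can be chosen so that, for all small $\varepsilon$,
$$
\omega_j\ge\omega_k+\Delta/2\quad(j\in\mathcal N_k\setminus\{k\}),\qquad\operatorname{var}(X_k-X_\kappa)\le V, \tag{A.5}
$$
where $V$ does not depend on $\Delta$. All the probes are now fixed.

Let $\alpha\to0$ with $\varepsilon=z^{-4/3}$, so that $z\varepsilon\to0$ and $z\sqrt\varepsilon\to\infty$. Fix $k\ge1$, put $\zeta=W_k/\operatorname{sd}W_k$, and condition on the event $\{|\zeta|>z\}=\{U_k<\alpha\}$. Under this conditioning, $|\zeta|/z\to1$ in probability. Any centred variable $\xi$ jointly normal with $\zeta$ equals $\operatorname{cov}(\xi,\zeta)\zeta$ plus a remainder that is independent of $\zeta$ and has variance at most $\operatorname{var}\xi$. Since $\operatorname{sd}W_k$ has a finite positive limit, the following hold conditionally, for $i\in\{\kappa,k\}$.

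1. If $j\ge1$ and $j\notin\mathcal N_k$, then $\operatorname{cov}(X_j-X_i,\zeta)$ has a nonzero limit by (A.4). Hence $|X_j-X_i|\to\infty$ in probability.
2. By (A.1), which passes to the limit in Lemma 4, and by (A.4), the covariance of $\zeta$ with $\boldsymbol s(*)^\top(\boldsymbol E_i-\boldsymbol E_0)=y-\boldsymbol s(*)^\top\boldsymbol E_0$ has exact order $\sqrt\varepsilon$. Hence $M(0\mid i)\to\infty$ in probability, while $M(i\mid i)$ is bounded.
3. Since $k\in\mathcal N_k$, we have $\operatorname{cov}(X_k-X_\kappa,\zeta)=O(\varepsilon)$. By Chebyshev's inequality, $(X_k-X_\kappa)^2<\Delta/2$ with probability at least $1-4V/\Delta-o(1)$.

By (A.2) and (A.5), with conditional probability at least $1-4V/\Delta-o(1)$, the index $k$ is the unique minimiser of both $M(\cdot\mid\kappa)$ and $M(\cdot\mid k)$. On that event $\widehat k=k$ and the array lies in $\mathcal O$. These events are disjoint for different $k$, so Lemma 2 gives
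$$
S(\alpha)\ge K\alpha\{1-4V/\Delta-o(1)\}.
$$
Let $\alpha\to0$ and then $\Delta\to\infty$. $\square$

*Proof of Theorem 3.* Given finitely many $p_i,\mu_i>0$, consider the array with $x_0=v_0=0$, with $U_0$ uniform and independent of the $Z_i$, and with
$$
x_k=\frac{\sum_ip_i^{\beta_k}\sqrt{\mu_i}\,Z_i}{\sum_ip_i^{\beta_k}\mu_i},\qquad v_k=\sigma_k^2=\operatorname{var}x_k,\qquad U_k=\operatorname{pv}(x_k),\qquad k\ge1. \tag{A.6}
$$
It is attainable with any $\tau_1,\tau_2$. Indeed, apply Lemma 4 with $p=\sum_ip_i1_{I_i}$, where the $I_i$ are adjacent intervals starting at $0$, of probabilities $\varepsilon\mu_i$. Take the $p$-values of the residuals at $\tau_1$. On these intervals $b=0$, and $a\to1$ as $\varepsilon\to0$. Hence, jointly in distribution for $k\ge1$,
$$
\sqrt\varepsilon\,\boldsymbol E_k\to x_k(1,-u_1/u_2)^\top,\qquad\sqrt\varepsilon\,r_k(\tau_1)\to-u_1e^{-u_1}x_k .
$$
The variables $\boldsymbol E_0$ and $r_0(\tau_1)$ do not depend on $\varepsilon$, and their covariances with the left-hand sides tend to zero. Rescaling gives (A.6).

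(i) Take $p_i=\rho^i$ and $\mu_i=\rho^{-\gamma_i}$ for $1\le i\le K$. Then $\sigma_k^2$ has order $\rho^{\Lambda(2\beta_k)-2\Lambda(\beta_k)}$. By convexity, $\Lambda(2\beta)-2\Lambda(\beta)$ is nondecreasing. For $k\ge2$ it increases strictly just to the right of $(\beta_{k-1}+\beta_k)/2$, where a kink lies between $\beta$ and $2\beta$. Thus $\sigma_{k-1}/\sigma_k\to0$, and Lemma 6 applies with $h=1$.

Since $z\ge1$, the limiting probability of stopping and rejecting is $\alpha$ at $\kappa$. It is $(2\varphi-1)\varphi^{\kappa-1-j}\alpha/2$ at $j\in\{1,\dots,\kappa-1\}$, and $(2\varphi-1)\varphi^{\kappa-1}\alpha$ at $0$. Add these and apply Lemma 2.

(ii) Fix $\delta>0$ so small that $h=\{(1+e^{-\delta})/(1-e^{-\delta})\}^{1/2}>z$. Fix $m\ge2$ and numbers $0.8=\psi_1<\dots<\psi_m<1$. In (A.6) take $p_0=\mu_0=1$ and, for $1\le i\le m$,
$$
p_i=\exp\{K(\delta+i/\sqrt\kappa)\},\qquad\mu_i=\exp\{-1.2\,\delta\kappa-2\sqrt\kappa\,(\psi_1+\dots+\psi_i)\}.
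$$
The function $\beta\mapsto\sum_i\mu_ip_i^\beta$ is strictly log-convex, so $v_k$ increases strictly with $k$. In particular $\widehat k\le\kappa$. The entries with index at most $\kappa$ do not depend on $K$.

Let $\kappa\to\infty$ with $Z_0,\dots,Z_m$ fixed. For indices at most $\kappa$, the denominator in (A.6) is $1+O(e^{-0.2\delta\kappa+m\sqrt\kappa})$. For $i\ge1$ put
$$
\nu_{ik}=p_i^{\beta_k}\sqrt{\mu_i}=\exp\Big\{\delta(k-0.6\kappa)+\sqrt\kappa\sum_{l=1}^i(k/\kappa-\psi_l)\Big\}.
$$
Let $\varsigma_k^2=\sum_{i\ge1}\nu_{ik}^2$ and $\zeta_k=\sum_{i\ge1}\nu_{ik}Z_i/\varsigma_k$. The $\zeta_k$ are bounded, and $\varsigma_k\to\infty$ uniformly for $k\ge0.7\kappa$. Also
$$
\nu_{i,k-d}=\nu_{ik}e^{-\delta d}e^{-id/\sqrt\kappa},\qquad\sup_{d\ge0}e^{-\delta d}\big(1-e^{-md/\sqrt\kappa}\big)\to0 .
$$
Hence, uniformly in $0.7\kappa\le k\le\kappa$ and $0\le d\le k$,
$$
x_{k-d}/\varsigma_k=e^{-\delta d}\zeta_k+o(1),\qquad\sigma_{k-d}/\varsigma_k=e^{-\delta d}+o(1). \tag{A.7}
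$$
For $d\ge1$ this gives
$$
\frac{M(k-d\mid k)-M(k\mid k)}{\varsigma_k^2}=(1-e^{-\delta d})^2\Big\{\zeta_k^2-\frac{1+e^{-\delta d}}{1-e^{-\delta d}}\Big\}+o(1). \tag{A.8}
$$
If the rule stops at some $k\ge0.7\kappa$, the case $d=1$ yields $\zeta_k^2\ge h^2-o(1)$. For large $\kappa$ the test then rejects. It remains to show that the rule does stop in this range.

Suppose that $Z_m>0$ and that $Z_i>h$ for some $1\le i<m$. Put $j=\lfloor\kappa(\psi_i+\psi_{i+1})/2\rfloor$. Then $\zeta_j\to Z_i$, $\zeta_\kappa\to Z_m$ and $\varsigma_\kappa/\varsigma_j\to\infty$, so $0<x_j<x_\kappa$ for large $\kappa$. By (A.8) and the monotonicity of $v$, we also have $M(l\mid j)>M(j\mid j)$ for all $l\ne j$. Whenever $x_k\ge x_j>x_l$,
$$
M(l\mid k)-M(j\mid k)=M(l\mid j)-M(j\mid j)+2(x_k-x_j)(x_j-x_l)>0 .
$$
By induction, every index $k$ visited by the rule has $x_k\ge x_j$. By (A.7), $\max_{l<0.7\kappa}|x_l|=o(x_j)$, so $\widehat k\ge0.7\kappa$.

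The same argument applies with all signs reversed. Lemma 2 and Fatou's lemma give $\liminf_\kappa S_\tau(\alpha)\ge1-\Phi(h)^{m-1}$, and $m$ is arbitrary. $\square$

*Proof of Theorem 4.* In both parts we attain an array with $x_0=0$, $v_0=0$ and
$$
x_k=Z\boldsymbol c_k,\qquad v_k=\|\boldsymbol c_k\|^2>0,\qquad U_k=\operatorname{pv}(Z),\qquad k\ge1 .
$$
For such an array, $M(0\mid k)-M(k\mid k)=(Z^2-1)v_k$. If $|Z|>1$, the rule never moves to $0$. If $|Z|<1$, it cannot stop at a positive index. Both statements persist in a neighbourhood of the array. Since $z\ge1$,
$$
\Pr(\mathcal O)\ge\alpha+\Pr(|Z|<1,\ U_0<\alpha). \tag{A.9}
$$

(i) Fix $\gamma$ with $2/(1+\beta_1)<\gamma<2$, so that $\gamma>1$. Let $\ell\to\infty$, $q=e^{-\ell}$ and $\varepsilon=q\ell^\gamma$. Choose the design with
$$
F(t_j)=\varepsilon^{L-1-j}\ \ (1\le j\le L-2),\qquad t_{L-1}=\tau_1,\qquad u_1=\ell,\qquad u_2=\log2 .
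$$
The last two cells have probability $q/2$ and scores $(-\ell,\pm\log2)^\top$. By (1) their residuals are equal, so $r_k(\tau_2)=r_k(\tau_1)/2$. Also, the second coordinate of $\boldsymbol E_k$ does not depend on $k$, so it may be removed together with its variance. The first coordinate is
$$
e_k=\sum_j\pi_j^{\beta_k}s_jY_j\Big/\sum_j\pi_j^{1+\beta_k}s_j^2,
$$
where $s_j$ is the first coordinate of $\boldsymbol s_j$. We have $s_j\to1$ for $j\le L-2$. Also $\pi_{L-1}\to1$, and $s_{L-1}\sim-\varepsilon$ because $\sum_j\pi_js_j=0$.

The variables $Z_j=Y_j/\sqrt{\pi_j}$, $j\le L-2$, are asymptotically independent and standard normal. Put $Z=Z_{L-2}$. With errors measured in mean square, $Y_{L-1}=-\sqrt\varepsilon\{Z+o(1)\}$.

Let $k\ge1$. The last two cells contribute $O(q^{1+\beta_k}\ell^2)=o(\varepsilon^{1+\beta_k})$ to the denominator of $e_k$, and $O(q^{1/2+\beta_k}\ell)=o(\varepsilon^{1/2+\beta_k})$ to its numerator. Therefore
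$$
e_k=\frac{(\varepsilon^{1/2+\beta_k}+\varepsilon^{3/2})\{Z+o(1)\}}{(\varepsilon^{1+\beta_k}+\varepsilon^2)\{1+o(1)\}}=\frac{Z+o(1)}{\sqrt\varepsilon}.
$$
It follows that
$$
r_k(\tau_1)=-Y_L-Y_{L+1}-q\ell e_k=-\sqrt q\,\ell^{1-\gamma/2}\{Z+o(1)\}.
$$
The first $L-2$ terms of $Q_k$ are bounded in probability, so $\ell^{\gamma-2}Q_k=\frac32Z^2+o_P(1)$.

For $k=0$, the variance of $e_0$ is $1/\sum_j\pi_js_j^2\sim1/(q\ell^2)$, so $\sqrt\varepsilon\,e_0\to0$. By (A.1),
$$
\operatorname{var}r_0(\tau_1)=q(1-q)-(q\ell)^2\operatorname{var}e_0=o(q).
$$
Hence $Q_0=\sum_{j\le L-2}Z_j^2+o_P(1)$. Rescale the array by $\sqrt\varepsilon$ and apply (A.9).

(ii) Fix $\tau_1$, take $\tau_2=J\tau_1$ for an integer $J\ge2$, and use the spacing $\tau_1/N$. As $N\to\infty$, Lemma 4 applies with $p=\tau_1F'$, and $\tau_1Q_k/N\to\int_0^{\tau_2}r_k(t)^2dt$.

Now let $J\to\infty$, defining all the variables through the process $\mathbb Y$ of the uncensored lifetime. The vector $\boldsymbol E_0$ converges in mean square. Both $F(1-F)$ and $\|\dot{\boldsymbol F}\|^2$ are integrable on $(0,\infty)$, so $\int_0^{\tau_2}r_0^2$ converges to a nondegenerate quadratic functional of $\mathbb Y$. The variable $Z=\sqrt{\pi_*}\,y$ has variance tending to one, and its covariance with every fixed $\mathbb Y(f)$ tends to zero. Hence $Z$ and $U_0$ are independent in the limit.

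Let $k\ge1$. In (2), $\mathbb Y(g_ka)$ has bounded variance, $\langle g_ka^2\rangle$ has a positive limit, and $u_2\langle g_kab\rangle$ converges. Since $u_2\sqrt{\pi_*}\to0$, there is a constant vector $\boldsymbol c_k$, with second coordinate $-1$, such that $u_2\sqrt{\pi_*}\,\boldsymbol E_k-Z\boldsymbol c_k\to\boldsymbol 0$ in mean square. Consequently
$$
u_2^2\pi_*\int_0^{\tau_2}r_k(t)^2dt=Z^2\int_0^\infty\{\dot{\boldsymbol F}(t)^\top\boldsymbol c_k\}^2dt+o_P(1),
$$
and the last integral is positive. Rescale the array by $u_2\sqrt{\pi_*}$. Then (A.9) gives the lower bound $\alpha+\{2\Phi(1)-1\}\alpha=2\Phi(1)\alpha$. $\square$
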